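# Least Residual, Wrong Dynamics: A Sharp Resolution Threshold for Learned SPDE Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural solver for a stochastic partial differential equation (SPDE) can be trained without reference solutions by minimizing the mild-equation residual along its own rollouts. This paper determines what such training learns when the time step $H$ and the frequency cutoff $K$ are refined together, for the BRiSE solver of Hu, Xu and Li and the periodic stochastic Burgers equation. With space-time white noise, minimizers of the population loss converge to the solution **if and only if $HK^3\to0$**. Training thus imposes a stricter step restriction than explicit Euler, although the untrained solver needs none. If $HK^3\to\kappa\in(0,\infty)$, the trained solver converges in law to a different process, whose law is the true one reweighted by $\exp(-\frac{4\pi^2}{105}\kappa\int_0^T\|u\|^2\,dt)$. If $HK^3\to\infty$, every Fourier mode of its output tends to zero. The threshold is the same for richer architectures and for polynomial decoders of any fixed higher degree, with or without additional bridge features. For noise with spectrum $|k|^{-\alpha}$, $0\le\alpha<1$, the threshold quantity is $HK^{3-\alpha}$, while for trace-class noise $HK=O(1)$ suffices. Two changes to the training procedure remove the restriction.

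## 1. Introduction

### 1.1 Background and Motivation

Reference trajectories of nonlinear SPDEs are expensive, which makes training from the equation alone attractive. Hu, Xu and Li [1] introduced such a method, BRiSE. It samples the stochastic convolution exactly, summarizes each time interval by Ornstein–Uhlenbeck (OU) bridge features, and lets a network correct an exponential integrator. The loss is a squared mild residual, differentiated through the whole rollout.

Their analysis bounds the Galerkin error by the loss, with no stiffness-dependent step restriction. For Burgers, however, its constants depend on the number of modes, and the joint limit in space and time is left open. That limit decides whether residual training solves the SPDE itself.

The difficulty is that part of the residual comes from noise that the network cannot see. Its variance depends on the state, so the network can lower its loss by steering the rollout toward states where that variance is small. The results below quantify this effect exactly.

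### 1.2 Related Work

**Classical methods for SPDEs.** Well-posedness of stochastic Burgers goes back to [2]. Untrained BRiSE is the accelerated exponential Euler scheme of Jentzen and Kloeden [3]. For Burgers with white noise, Djurdjevac, Gerencsér and Kremp [4] show that this scheme has temporal order almost $3/4$ in probability, uniformly in the cutoff. The failure proved here is therefore caused by training.

**Consistency of residual minimization.** Stability estimates turn small residuals into small errors [1, 5], but do not identify minimizers when the least loss stays positive. Deterministic failures of residual minimization are studied in [6, 7]. Baptista et al. [8] use negative Sobolev losses to accommodate rough forcing.

**Variance-induced bias.** That a squared random residual also penalizes variance is familiar from reinforcement learning [9, 10]. Two works are closest to this one. Park and Tu [11] compute a nonvanishing bias in a one-step loss for backward stochastic differential equations, by expanding around a fixed regular trial function. Bien et al. [12] show that residual penalties in generative models can favor solutions where the residual is less sensitive to errors. To my knowledge, neither a resolution threshold nor the limit of the minimizers was known for a learned SPDE solver.

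**Tools.** The proof uses the connection between entropy and stochastic control due to Föllmer and to Boué and Dupuis [13], in Lehec's formulation [14]. The polynomial description of conditioned Brownian motion appears in [15].

### 1.3 Main Contributions

- A necessary and sufficient condition for consistency under white noise, with no regularity or boundedness assumption on the trained model (Corollary 3.2).
- The explicit limiting law at the threshold, and collapse beyond it (Theorem 3.1).
- The threshold for colored noise, and consistency for trace-class noise in a range that includes stiff discretizations (Theorem 3.3).
- Two training rules that need neither solution data nor a step restriction (Theorem 3.4).

### 1.4 Organization

Section 2 fixes the equation and notation. Section 3 describes the solver and states the results, which Section 4 proves. Section 5 discusses their scope. The Appendix contains four supporting arguments.

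## 2. Preliminaries

### 2.1 Problem Setup and Stochastic Convolution

Let $\mathbb T=\mathbb R/\mathbb Z$, let $\|\cdot\|$ be the $L^2(\mathbb T)$ norm, and let $\mathcal H$ be the real mean-zero subspace. Fix $\nu,T>0$ and $u_0\in\mathcal H\cap H^1$. Consider
$$du=(\nu u_{xx}+F(u))\,dt+\Sigma\,dW,\qquad F(u)=-\tfrac12\partial_x(u^2),\qquad u(0)=u_0. \tag{1}$$
Here $W$ is a cylindrical Wiener process on $\mathcal H$. The operator $\Sigma$ multiplies frequency $k$ by $\sigma_k=\sigma_{-k}>0$, with $\sup_k\sigma_k<\infty$. *White noise* means $\sigma_k\equiv\sigma$.

Let $E_t=e^{t\nu\partial_{xx}}$, with decay rates $\lambda_k=4\pi^2\nu k^2$, and set
$$\mathcal Df(t)=\int_0^tE_{t-r}f(r)\,dr,\qquad Z(t)=\int_0^tE_{t-r}\Sigma\,dW_r .$$
Let $\mathcal X$ be the continuous functions on $[0,T]\times\mathbb T$ with zero spatial mean, under the supremum norm. Write $\Phi(y)=\int_0^T\|y(t)\|^2dt$. For a control $a\in L^2(0,T;\mathcal H)$, define $u^a\in\mathcal X$ by
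$$u^a=E_\cdot u_0+Z+\mathcal Da+\mathcal DF(u^a). \tag{2}$$
The solution of (1) is $u=u^0$.

### 2.2 Spectral Galerkin Representation

Let $P_K$ project onto the space $V_K$ of frequencies $0<|k|\le K$, which has $2K$ real coordinates. Put $z=P_KZ$, $H=T/N$ and $t_n=nH$. All limits are along sequences with $H\to0$ and $K\to\infty$. For an arbitrary fixed $\ell_0\ge1$, set
$$\ell=\min\{K,\lfloor \ell_0H^{-1/2}\rfloor\}.$$

For a path $f$, write $f_n(\tau)=f(t_n+H\tau)$ and $\Delta f_n=f_n-f_n(0)$, where $\tau\in[0,1]$. For functions of $\tau$, set
$$\|g\|_*^2=\int_0^1\|g(\tau)\|^2d\tau,\qquad \mathcal Ig(\tau)=\int_0^\tau E_{H(\tau-r)}g(r)\,dr .$$

## 3. Methodology and Main Results

### 3.1 Bridge Features and Decoder

Fix integers $1\le d\le M$. The innovation on interval $n$ is $Y_n(\tau)=z_n(\tau)-E_{H\tau}z(t_n)$. Its *features* are
$$\eta_n=Y_n(1),\qquad J_{n,i}=H\int_0^1\tau^iY_n(\tau)\,d\tau\quad(0\le i\le d-2).$$
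Let $\mathcal G_n$ be generated by the features of intervals $0,\dots,n-1$, and let $\mathcal G=\mathcal G_N$.

Let $\mathcal P_M=\operatorname{span}\{\tau,\dots,\tau^M\}$. Given corrections $p_n\in\mathcal P_M\otimes V_K$, the rollout is $\widehat u=v+z$, where $v(0)=P_Ku_0$ and
$$v_n(\tau)=E_{H\tau}v(t_n)+H\mathcal I(G_n+p_n)(\tau),\qquad G_n=P_KF(s_n),\quad s_n=\widehat u(t_n). \tag{3}$$
BRiSE, with its integrals evaluated exactly, is the case $d=M=2$.

A *policy* is a $\mathcal G$-measurable family $(p_n)$. It is *causal* if each $p_n$ is $\mathcal G_{n+1}$-measurable. A *network policy* computes $p_n$ from $(v(t_n),z(t_n),\eta_n,(J_{n,i})_i,H)$ with one shared tanh network having two hidden layers, as in [1]. The widths are arbitrary. Network policies are causal.

### 3.2 The Limit of Solution-Data-Free Learning

Define the defect $\delta$ by $\delta_n=G_n+p_n-P_KF(\widehat u_n)$. The mild residual on interval $n$ is $H\mathcal I\delta_n$. The population loss of [1], multiplied by $T$, is
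$$\mathcal L=\mathbb E\sum_{n=0}^{N-1}H\,\|\mathcal I\delta_n\|_*^2 . \tag{4}$$

A *model class* is any set of policies containing the network policies. A sequence of rollouts is *trained* if its loss is within $o(1)$ of the infimum over its model class. It *converges* if $\|\widehat u-u\|_{\mathcal X}\to0$ in probability. It *collapses* if $\mathbb E\Phi(P_\ell\widehat u)\to0$.

When $HK^2$ is bounded, one can take $\ell=K$, so collapse means that the entire output tends to zero. In every case, collapse implies $\Phi(\widehat u-u)\ge\Phi(u)-o_{\mathbb P}(1)$. The relative space-time error is then asymptotically at least 100%.

Let $\widetilde B$ be a standard Brownian motion $B$ minus its conditional mean given $B(1)$ and $\int_0^1\tau^iB\,d\tau$, $0\le i\le d-2$. Set
$$m=M(M+4),\qquad b_d=\mathbb E\int_0^1\Big(\int_0^\tau\widetilde B(r)\,dr\Big)^2d\tau>0 .$$
Finally, let $\mathbb Q_0$ be the law of $u$ on $\mathcal X$, and define
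$$\mathbb Q_\beta(dy)=\frac{e^{-\beta\Phi(y)}}{\mathbb Ee^{-\beta\Phi(u)}}\,\mathbb Q_0(dy).$$

**Theorem 3.1 (What residual training learns).** *Let the noise be white, let $HK^3\to\kappa\in[0,\infty]$, and let $\widehat u$ be trained.*

1. *If $\kappa=0$, then $\widehat u$ converges.*
2. *If $0<\kappa<\infty$ and the model class is causal, then the law of $\widehat u$ converges weakly on $\mathcal X$ to $\mathbb Q_\beta\ne\mathbb Q_0$, where*
$$\beta=\frac{4\pi^2}{3}\,m\,b_d\,\kappa .$$
*Moreover,*
$$\inf\mathcal L\longrightarrow\mathcal L_\kappa:=-\frac{2\sigma^2}{m}\log\mathbb Ee^{-\beta\Phi(u)} .$$
*For BRiSE, $\beta=4\pi^2\kappa/105$.*
3. *If $\kappa=\infty$, then $\widehat u$ collapses.*

The proof shows that at the threshold, training reduces to the stochastic control problem
$$\inf_a\ \mathbb E\Big[\frac1m\Phi(a)+\gamma\,\Phi(u^a)\Big],\qquad \gamma=\frac{8\pi^2}{3}\sigma^2b_d\kappa=\frac{2\sigma^2\beta}{m}. \tag{5}$$
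The first term is the price of violating the equation. The second is the variance of the residual.

**Corollary 3.2 (Sharp consistency condition).** *For white noise and any model class, causal or not, trained rollouts tend to $u$ in probability in $L^2([0,T]\times\mathbb T)$ if and only if $HK^3\to0$.*

**Theorem 3.3 (Colored noise).** *Let $\widehat u$ be trained.*

1. *Suppose $\sigma_k^2\asymp|k|^{-\alpha}$ with $0\le\alpha<1$. Then $\widehat u$ converges if $HK^{3-\alpha}\to0$ and collapses if $HK^{3-\alpha}\to\infty$.*
2. *If $\sum_k\sigma_k^2<\infty$ and $HK=O(1)$, then $\widehat u$ converges.*

Part 2 covers the noise spectrum of the main Burgers benchmark in [1]. These three results are proved in Sections 4.4 and 4.5.

### 3.3 Training Without a Step Restriction

*Detached training* treats the intervals in order, starting each from $p_n=0$. One sweep replaces $p_n$ by the minimizer of
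$$p\mapsto\mathbb E\big[\|\mathcal I(G_n+p-P_KF(\widehat u_n))\|_*^2\,\big|\,\mathcal G\big],$$
with $\widehat u_n$ and $G_n$ frozen at their current values. This is the same residual, used as a regression loss.

Alternatively, one can accumulate the residuals instead of restarting and rescaling them. The accumulated residual is $\mathcal D\delta$, and it obeys $(\mathcal D\delta)_n=E_{H\tau}\mathcal D\delta(t_n)+H\mathcal I\delta_n$. Put $\mathcal L^\sharp=\mathbb E\min\{1,\|\mathcal D\delta\|_{\mathcal X}\}$.

**Theorem 3.4 (Unrestricted consistency).** *With no relation between $H$ and $K$, detached rollouts converge for any choice of the number of sweeps. Rollouts that minimize $\mathcal L^\sharp$ over a model class up to $o(1)$ also converge.*

The proof is in Section 4.6.

## 4. Further Theoretical Analysis

### 4.1 Analytical Setting

Constants are independent of $H$ and $K$, and estimates hold for sufficiently small $H$. An event is *negligible* if its probability is $O(H^r)$ for every $r$. Fix $\epsilon=10^{-4}$.

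Fourier series and the Hausdorff–Young inequality give, uniformly in $K\le\infty$,
$$\begin{aligned}
\|E_tP_K\partial_xg\|_{L^\infty}&\le Ct^{-3/4}\|g\|, &\|E_tP_K\partial_xg\|_{L^4}&\le Ct^{-7/8}\|g\|_{L^1},\\
\|E_tP_K\partial_xg\|&\le Ct^{-1/2}\|g\|, &\|(I-E_H)E_tP_K\partial_xg\|&\le CHt^{-3/2}\|g\|.
\end{aligned}\tag{6}$$
We also use $\|P_Kg\|_{L^\infty}\le CK^{1/2}\|g\|$ and $\|P_K\partial_x(fg)\|\le CK^{3/2}\|f\|\|g\|$.

**Lemma 4.1 (Solution map).** *For $K\le\infty$ and $f\in\mathcal X$, the equation $y=f+\mathcal DP_KF(y)$ has a unique solution $\mathcal S_Kf\in\mathcal X$. The maps $\mathcal S_K$ are nonanticipative. On bounded sets they are bounded and Lipschitz uniformly in $K$, and converge uniformly to $\mathcal S_\infty$. If $f_1$ is $V_K$-valued and $\|f_2\|_{\mathcal X}\le R$, then*
$$\|\mathcal S_K(f_1+f_2)\|_{\mathcal X}\le C_R\big(1+\|f_1\|_{C^{1/5}([0,T]\times\mathbb T)}\big)^{44}.$$

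The proof is in Appendix A.1. Every rollout satisfies
$$\widehat u=\mathcal S_K(E_\cdot P_Ku_0+z+\mathcal D\delta). \tag{7}$$

The increments of $z$ have variance at most $C(|t-t'|^{1/2}+|x-x'|)$. By Kolmogorov's criterion, $z\to Z$ in $\mathcal X$ in probability, and every moment of
$$\Gamma=1+\|z\|_{C^{1/5}}+\mathbb E\big[\|z\|_{C^{1/5}}\mid\mathcal G\big]$$
is bounded. Hence $\Omega_H=\{\Gamma\le H^{-\epsilon}\}$ has negligible complement. Lemma 4.1 also shows that $\|u\|_{\mathcal X}$ has all moments.

On frequency $k$, the operator $\mathcal I$ acts as $\mathcal I_\mu g(\tau)=\int_0^\tau e^{-\mu(\tau-r)}g(r)\,dr$ with $\mu=\mu_k=\lambda_kH$. Its norms on $L^2(0,1)$ and $L^\infty(0,1)$ are at most $2/(1+\mu)$. In particular,
$$\|\mathcal IP_K\partial_xg\|_*\le C\ell\|g\|_* . \tag{8}$$
For polynomials $p$ of degree at most $M$, uniformly in $\mu\ge0$,
$$\sup|p|\asymp(1+\mu)\|\mathcal I_\mu p\|_{L^2}\asymp(1+\mu)\sup|\mathcal I_\mu p| . \tag{9}$$
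This follows by compactness, since $\mathcal I_\mu$ is injective and $\mu\mathcal I_\mu p\to p$ in $L^2$ as $\mu\to\infty$.

Let $\mathcal T_\mu g$ minimize $\|\mathcal I_\mu(p-g)\|_{L^2}$ over $p\in\mathcal P_M$, and let $\mathcal T$ apply this linear projection in each frequency. By (9),
$$\sup|\mathcal T_\mu g|\le C(1+\mu)\|\mathcal I_\mu g\|_{L^2}\le C\|g\|_{L^2}. \tag{10}$$

### 4.2 The Variance Hidden in the Loss

Write $\bar z=\mathbb E[z\mid\mathcal G]$, $\widetilde z=z-\bar z$ and $\bar u=v+\bar z$. The Gaussian field $\widetilde z$ is independent of $\mathcal G$ and vanishes at the nodes.

Fix an interval and a real Fourier mode of frequency $k$. Let $B$ be its driving Brownian motion, rescaled to $[0,1]$, and let $\mu=\mu_k$. The features are multiples of the Wiener integrals with kernels
$$e^{-\mu(1-r)},\qquad \int_r^1\tau^ie^{-\mu(\tau-r)}\,d\tau\quad(0\le i\le d-2).$$
These kernels span $\ker[\partial^{d-1}(\partial-\mu)]$. Choose an orthonormal basis $e_{\mu,i}$ of this space, smooth in $\mu\ge0$, and put $\xi_i=\int_0^1e_{\mu,i}\,dB$. In this mode,
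$$\bar z_n=e^{-\mu\tau}z(t_n)+\sigma_k\sqrt H\sum_i\xi_i\,\mathcal I_\mu e_{\mu,i},\qquad \widetilde z_n=\sigma_k\sqrt H\,\widetilde B_\mu . \tag{11}$$
The process $\widetilde B_\mu$ is nonzero, its covariance is continuous in $\mu$, and $\widetilde B_0=\widetilde B$.

For deterministic $f(\tau,x)$, let $\mathcal Q(f)=\mathbb E\|\mathcal IP_K\partial_x(f\widetilde z_n)\|_*^2$. Denote spatial Fourier coefficients by $f[j]$. Since those of $\widetilde z_n$ are uncorrelated,
$$\mathcal Q(f)=4\pi^2H\sum_j\ \sum_{\substack{0<|k|\le K\\|j+k|\le K}}\sigma_k^2(j+k)^2\,\mathbb E\big\|\mathcal I_{\mu_{j+k}}(f[j]\widetilde B_{\mu_k})\big\|_{L^2(0,1)}^2 . \tag{12}$$
Define
$$\bar\delta_n=p_n+\tfrac12P_K\partial_x(\bar u_n^2-s_n^2),\qquad \mathcal A=\sum_nH\|\mathcal I\bar\delta_n\|_*^2,\qquad \mathcal V=\sum_nH\mathcal Q(\bar u_n). \tag{13}$$

**Lemma 4.2 (Loss decomposition).** *For every policy,*
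$$\mathcal L=\mathbb E[\mathcal A+\mathcal V]+\mathcal W,\qquad 0\le\mathcal W\le CH^2K^4, \tag{14}$$
$$\mathcal V\ge cH\ell^3\Big(\min_{1\le k\le\ell}\sigma_k^2\Big)\,\Phi(P_\ell\bar u). \tag{15}$$
*For white noise with $HK^3\to\kappa<\infty$, one has $\mathcal Q(f)\le C\|f\|_*^2$. In that case, uniformly over time-independent $f\in V_K$,*
$$(\gamma-o(1))\|P_{\sqrt K}f\|^2\le\mathcal Q(f)\le(\gamma+o(1))\|f\|^2 . \tag{16}$$

*Proof.* Expand
$$\delta_n=\bar\delta_n+P_K\partial_x(\bar u_n\widetilde z_n)+\tfrac12P_K\partial_x(\widetilde z_n^{\,2}).$$
The last term is centered, because $\mathbb E\widetilde z_n^{\,2}$ is constant in space. The middle term is odd in $\widetilde z$. The three terms, after applying $\mathcal I$, are therefore orthogonal conditionally on $\mathcal G$. The pointwise variance of $\widetilde z$ is at most $CHK$, which gives (14).

By (3) and (11), $\bar u_n[j]$ lies in $\ker[\partial^{M+1}(\partial^2-\mu_j^2)]$. Parametrized by Cauchy data, these spaces form a continuous finite-dimensional family of analytic functions. The expectation in (12) is positive for every nonzero analytic $f[j]$, because $\mathcal I_\mu$ is injective and $\widetilde B_\mu\ne0$.

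When $|j|,|k|,|j+k|\le\ell$, all three values of $\mu$ lie in a fixed compact interval. For $f=\bar u_n$, the expectation is then at least $c\|\bar u_n[j]\|_{L^2}^2$. Each $|j|\le\ell$ admits at least $c\ell$ such indices $k\ne0$ with $|j+k|\ge\ell/2$. This proves (15).

If $\kappa<\infty$, then $\mu_K\to0$. The expectation in (12) is at most $C\|f[j]\|_{L^2}^2$, and for time-independent $f$ it equals $(b_d+o(1))|f[j]|^2$. The sum of $(j+k)^2$ over admissible $k$ is at most $\sum_{|i|\le K}i^2\sim2K^3/3$. When $|j|\le\sqrt K$, at most $\sqrt K+1$ of these terms are missing. The remaining claims follow. ∎

### 4.3 Stability of Rollouts

Given $R$, use Lemma 4.1 to choose $U=C_R\Gamma^{44}\ge\Gamma$ such that
$$\|\mathcal S_K(E_\cdot P_Ku_0+z+f)\|_{\mathcal X}\le U\quad\text{whenever }\|f\|_{\mathcal X}\le R+1 .$$
On $\Omega_H$ we have $U\le H^{-1/200}$. Call node $n$ *regular* if $\|s_n\|_{L^\infty}\le U$ and $\|(I-E_H)v(t_n)\|\le H^{1/5}$.

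**Lemma 4.3 (Tracking a forcing).** *Fix an outcome in $\Omega_H$. Let $h$ be a $V_K$-valued path with*
$$\|\mathcal Dh\|_{\mathcal X}\le R,\qquad \sup_t\|(I-E_H)\mathcal Dh(t)\|+\sup_{n,\tau}\|H\mathcal Ih_n\|\le RH^{1/2}. \tag{17}$$
*Suppose that at every regular node, $p_n=h_n+P_K\partial_xg_n$ with $\sup_\tau\|g_n\|\le H^{1/10}$. Then*
$$\|\widehat u\|_{\mathcal X}\le U,\qquad \sup_{n,\tau}\|\Delta v_n\|\le CU^2H^{1/2},\qquad \|\mathcal D\delta-\mathcal Dh\|_{\mathcal X}\le CH^{1/10}. \tag{18}$$

*Proof.* Node $0$ is regular because $u_0\in H^1$. Suppose nodes $0,\dots,n$ are regular. On $[0,t_{n+1}]$,
$$v=E_\cdot P_Ku_0+\mathcal Dh+\mathcal DP_K\partial_xf,\qquad f_j=g_j-\tfrac12s_j^2,\qquad \sup_t\|f\|\le U^2 .$$
Since $\int_0^T\min\{t^{-1/2},Ht^{-3/2}\}\,dt\le CH^{1/2}$, estimates (6) and (17) bound both $\|(I-E_H)v\|$ and $\|\Delta v_j\|$ there by $CU^2H^{1/2}$.

Equation (3) and the first estimate in (6) give $|\widehat u_j|\le CU$ for $j\le n$; here $|H\mathcal Ih_j|\le2R$ by (17). Also $|\Delta z_j|\le\Gamma H^{1/5}$. Hence
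$$\|\widehat u_j^2-s_j^2\|\le CU\Gamma H^{1/5}\le H^{1/10}.$$
Now $\delta_j-h_j=P_K\partial_x(g_j+\frac12(\widehat u_j^2-s_j^2))$, so the last bound in (18) holds up to $t_{n+1}$. By (7), $|\widehat u|\le U$ up to that time. Thus node $n+1$ is regular, and induction finishes the proof. ∎

The following observation will verify the hypothesis on $p_n$. Suppose that at a regular node, uniformly in $\tau$,
$$\|H\mathcal I(G_n+p_n)\|\le CU^2H^{1/2},\qquad \|H\mathcal I(G_n+p_n)\|_{L^\infty}\le CU^2 . \tag{19}$$
Then (3) gives $|\bar u_n|\le CU^2$ and $\|\Delta\bar u_n\|\le C\Gamma H^{1/5}$. By (10),
$$g_n^*:=-\tfrac12\mathcal TP_K(\bar u_n^2-s_n^2)\quad\text{satisfies}\quad \sup_\tau\|g_n^*\|\le H^{1/10}. \tag{20}$$

The next result controls arbitrary policies. In particular, it excludes large spurious trajectories with small residual.

**Proposition 4.4 (Stability from the loss).** *Let $HK=O(1)$ and fix $R_0$. There is $R$ such that, for every policy, (18) holds on $\Omega_H\cap\{\mathcal A\le R_0\}$ with $h_n=\mathcal T\bar\delta_n$. Moreover, $\|\mathcal Dh\|_{\mathcal X}\le C\mathcal A^{1/2}$. Consequently, $\mathcal L\to0$ implies convergence.*

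*Proof.* Let $\mathcal A_k$ be the contribution of frequency $k$ to $\mathcal A$. Apply (10), followed by Cauchy–Schwarz in time if $\mu_k\le1$, or by $|\mathcal Dh[k]|\le\lambda_k^{-1}\sup|h[k]|$ otherwise. This gives
$$\sup_t|\mathcal Dh[k]|^2\le C(\lambda_k^{-1}+H)\mathcal A_k,\qquad \sup_{n,\tau}|H\mathcal Ih_n[k]|^2\le CH\mathcal A_k .$$
Summing over frequencies yields $\|\mathcal Dh\|_{\mathcal X}^2\le C(1+HK)\mathcal A$. Since $\min\{1,\mu_k\}^2(\lambda_k^{-1}+H)\le2H$, it also yields (17) with $R=C\sqrt{R_0}$.

At a regular node, write $\bar u_n=f+\rho+w$, where
$$f=E_{H\tau}v(t_n)+\bar z_n,\qquad \rho=H\mathcal I\bar\delta_n,\qquad w=H\mathcal IP_KF(\bar u_n).$$
Then $|f|\le CU$ and $\|\rho\|_*^2\le R_0H$. Using $\int w^2w_x=0$,
$$\tfrac12\partial_\tau\|w\|^2+\nu H\|w_x\|^2=H\big\langle(f+\rho)w+\tfrac12f^2+f\rho,\,w_x\big\rangle+\tfrac H2\langle\rho^2,w_x\rangle .$$
Apply Young's inequality to the first pairing, and bound the last term by $CHK^{3/2}\|\rho\|^2\|w\|$. Since $HK=O(1)$,
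$$\partial_\tau\|w\|^2\le C\big(1+H^{-1}\|\rho\|^2\big)\big(\|w\|^2+HU^4\big).$$
Grönwall's inequality gives $\sup_\tau\|w\|\le CU^2H^{1/2}$.

Thus $H\mathcal I(G_n+p_n)=\rho+w$ has $\|\cdot\|_*$-norm at most $CU^2H^{1/2}$. By (9) this bound is uniform in $\tau$, and passing to $L^\infty$ costs a factor $CK^{1/2}$. So (19) holds. Applying $\mathcal T$ to the formula for $\bar\delta_n$ gives $p_n=h_n+P_K\partial_xg_n^*$, and Lemma 4.3 applies.

The last assertion follows from (14), (7) and Lemma 4.1. ∎

### 4.4 Comparison Policies, Convergence and Collapse

To bound the least loss from above, we build policies that follow a chosen control. The next two lemmas are proved in Appendices A.3 and A.4. Call a control *elementary* if it is bounded, adapted to $W$, and valued in some fixed $V_L$.

**Lemma 4.5 (Near-optimal controls).** *The support of $\mathbb Q_0$ is $\{y\in\mathcal X:y(0)=u_0\}$. If $\Psi\ge0$ is continuous on $\mathcal X$ with polynomial growth, then*
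$$\inf_{a\ \mathrm{elementary}}\mathbb E\big[\tfrac12\Phi(\Sigma^{-1}a)+\Psi(u^a)\big]\le-\log\mathbb Ee^{-\Psi(u)} .$$

**Lemma 4.6 (Realization by networks).** *At fixed $H$ and $K$, the loss of a causal policy with all moments finite is a limit of losses of network policies.*

Appendix A.2 proves the sharp inequality
$$\Big(\int_0^1p\Big)^2\le m\|\mathcal I_0p\|_{L^2}^2\qquad(p\in\mathcal P_M). \tag{21}$$
Let $p^*$ attain equality, with $\int_0^1p^*=1$.

**The comparison policy.** Given an elementary control $a$, put
$$a_n^H=\mathbb E\Big[\frac1H\int_{t_n}^{t_{n+1}}a\,dt\,\Big|\,\mathcal G\Big],\qquad h_n=p^*a_n^H .$$
Later features are independent of the past, so $a_n^H$ is $\mathcal G_{n+1}$-measurable. Let $\zeta_n'\in\mathcal P_M\otimes V_K$ be $\mathcal G_{n+1}$-measurable with $\sup_\tau\|\zeta_n'\|\le H^{1/5}$; it will be chosen below. Set
$$p_n=h_n-P_K\partial_x(s_n\zeta_n')\qquad\text{if }\|s_n\|\le H^{-1}. \tag{22}$$
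Otherwise, *reset*: take $p_n$ linear in $\tau$ and such that $v(t_{n+1})=0$.

First, negligible events do not affect the loss. In a step of type (22), the second estimate in (6) gives $\|H\mathcal I(G_n+p_n)\|\le CH^{-2}$. In a reset step, each real mode of $\mathcal Ip_n$ is monotone in $\tau$, so $\sup_\tau\|v_n\|$ is at most twice its value for $p_n=0$. For every outcome, therefore,
$$\|s_n\|\le C\Gamma H^{-2},\qquad \|\widehat u(t)\|\le C\Gamma^2H^{-4},\qquad \|H\mathcal I\delta_n\|\le C\Gamma^4H^{-8}.$$
Negligible events thus contribute $o(1)$ to $\mathcal L$. By conditional Jensen, the same holds for $\mathbb E[\mathcal A+\mathcal V]$. The policy has all moments, so Lemma 4.6 applies to it.

Second, the rollout follows $u^a$. We have $\mathbb E[X\mid\mathcal G]\to X$ in $L^2$ for every square-integrable function $X$ of $W$. Indeed, this holds for bounded continuous functions of finitely many Fourier coefficients of $Z$ at fixed times, and these are dense. Hence the step function $a^H$ tends to $a$ in $L^2(\Omega\times[0,T];\mathcal H)$. The difference $h-a^H$ is bounded, $V_L$-valued, and has mean zero on every interval. It follows that $\mathcal Dh\to\mathcal Da$ in $\mathcal X$ in probability.

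Lemma 4.3 applies on $\Omega_H$, with $R$ depending on $a$, and no reset occurs there. We conclude that
$$\widehat u\to u^a\ \text{ in }\mathcal X\text{ in probability},\qquad \|\widehat u\|_{\mathcal X}\le U\ \text{ on }\Omega_H. \tag{23}$$
All moments of $U$ are bounded, which supplies uniform integrability below.

*Proof of Theorem 3.3.* Take $\zeta_n'=0$.

*Part 1.* On $\Omega_H$, (8) gives
$$\|\mathcal I\delta_n\|_*\le\|h_n\|_*+C\ell\,\sup|\widehat u_n|\,\|\Delta\widehat u_n\|_* .$$
The Gaussian increments satisfy
$$\big(\mathbb E\|\Delta z_n\|_*^4\big)^{1/2}\le C\sum_{k=1}^Kk^{-\alpha}\min\{H,k^{-2}\}\le CH\ell^{1-\alpha}.$$
Let $\Phi_4(y)=\int_0^T\|y(t)\|_{L^\infty}^4dt$. By (18), (23) and Cauchy–Schwarz,
$$\inf\mathcal L\le C\,\mathbb E\Phi(a)+C_aH\ell^2+CH\ell^{3-\alpha}\Big(\big(\mathbb E\Phi_4(u^a)\big)^{1/2}+o(1)\Big)+o(1), \tag{24}$$
where $C$ does not depend on $a$.

If $HK^{3-\alpha}\to0$, choose $a=0$. Then $\inf\mathcal L\to0$, and Proposition 4.4 gives convergence.

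If $HK^{3-\alpha}\to\infty$, then $H\ell^{3-\alpha}\to\infty$, since $\alpha<1$. By the support statement in Lemma 4.5, $\Phi_4(u)$ has essential infimum zero. Thus $-r^{-1}\log\mathbb Ee^{-r\Phi_4(u)}\to0$ as $r\to\infty$. Applying that lemma to $r\Phi_4$ gives elementary controls with $\mathbb E\Phi_4(u^a)$ arbitrarily small. So (24) yields
$$\inf\mathcal L=o(H\ell^{3-\alpha}).$$
By (14) and (15), trained rollouts satisfy $\mathbb E\Phi(P_\ell\bar u)\to0$. Since $\mathbb E\Phi(\widetilde z)\le CH\ell\to0$, they collapse.

*Part 2.* Choose $a=0$. By Proposition 4.4, it suffices to show that the comparison loss tends to zero. Put $y_n=\widehat u_n+s_n$, and let $y_n^L$ be its spatial Fejér mean of order $L$. On $\Omega_H$ we have $\delta_n=\frac12P_K\partial_x(y_n\Delta\widehat u_n)$. The product $y_n^LP_L\Delta\widehat u_n$ has frequencies at most $2L$, so (8) gives
$$\|\mathcal I\delta_n\|_*\le CLU\|\Delta\widehat u_n\|_*+CH^{-1/2}\Big(\sup|y_n-y_n^L|\,\|\Delta\widehat u_n\|_*+U\|(I-P_L)\Delta\widehat u_n\|_*\Big).$$

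By (18) and $\sum\sigma_k^2<\infty$, the moments of $H^{-1/2}\|\Delta\widehat u_n\|_*$ on $\Omega_H$ are bounded. The Gaussian norm $H^{-1/2}\|(I-P_L)\Delta z_n\|_*$ has second moment at most $C\sum_{k>L}\sigma_k^2$. The first step of the proof of Lemma 4.3 gives
$$H^{-1/2}\|(I-P_L)\Delta v_n\|_*\le C\|(I-P_L)u_0\|_{H^1}+C\sup_t\|(P_K-P_L)\widehat u^2\| .$$
Let $H\to0$ and then $L\to\infty$. By (23), the last expression and $\sup|y_n-y_n^L|$ tend to zero in every moment on $\Omega_H$, uniformly in $n$. Hölder's inequality now shows that the loss tends to zero. ∎

Taking $\alpha=0$ proves parts 1 and 3 of Theorem 3.1.

### 4.5 The Critical Regime

Assume white noise and $0<\kappa<\infty$, so that $K\le CH^{-1/3}$. In each real mode, define
$$\zeta_n=\sigma\sqrt H\sum_i\xi_i\,\mathcal I_0e_{0,i}.$$
The $e_{0,i}$ are polynomials of degree less than $d\le M$. Hence
$$q_n:=p_n+P_K\partial_x(s_n\zeta_n)\in\mathcal P_M\otimes V_K .$$
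Let $\Xi_H$ be the event that all the Gaussian variables $\xi_i$ and $\lambda_k^{1/2}z(t_n)[k]$ have modulus at most $H^{-\epsilon}$. There are polynomially many of them, so its complement is negligible. On $\Xi_H$, (11) gives
$$\|\zeta_n\|\le CH^{1/3-\epsilon},\qquad \|\Delta\bar z_n-\zeta_n\|\le CH^{1-\epsilon}K^{3/2}\le CH^{1/2-\epsilon}. \tag{25}$$

**Lemma 4.7 (Expansion of the loss).** *At outcomes in $\Omega_H\cap\Xi_H$ where (18) holds, with uniform errors,*
$$\sup_{n,\tau}\|\bar\delta_n-q_n\|=o(1),\qquad \mathcal V^{1/2}=\Big(\sum_nH\mathcal Q(s_n)\Big)^{1/2}+o(1),$$
$$\mathcal A^{1/2}=(1+o(1))\Big(\sum_nH\|\mathcal I_0q_n\|_*^2\Big)^{1/2}+o(1).$$

*Proof.* By (18) and (25), $\|\Delta\bar u_n-\zeta_n\|\le CU^2H^{1/2-\epsilon}$ and $\|\Delta\bar u_n\|\le CH^{1/3-\epsilon}$. Therefore
$$\bar\delta_n-q_n=P_K\partial_x\Big(s_n(\Delta\bar u_n-\zeta_n)+\tfrac12(\Delta\bar u_n)^2\Big)$$
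has norm at most $CKU^3H^{1/2-\epsilon}+CK^{3/2}H^{2/3-2\epsilon}=o(1)$.

By (9), $\|(\mathcal I-\mathcal I_0)q_n\|_*\le CHK^2\|\mathcal I_0q_n\|_*$, which gives the formula for $\mathcal A$. The formula for $\mathcal V$ holds because $\mathcal Q^{1/2}$ is a seminorm bounded by $C\|\cdot\|_*$. ∎

*Proof of Theorem 3.1, part 2.*

**Step 1: the upper bound.** In (22), take $\zeta_n'=\zeta_n$ if $\sup_\tau\|\zeta_n\|\le H^{1/5}$, and $\zeta_n'=0$ otherwise. On $\Omega_H\cap\Xi_H$ this gives $q_n=p^*a_n^H$. By (14), (16), (23) and Lemma 4.7, the comparison policy satisfies
$$\limsup\mathcal L\le\mathbb E\big[m^{-1}\Phi(a)+\gamma\Phi(u^a)\big].$$
Lemma 4.5 with $\Psi=\beta\Phi$, together with Lemma 4.6, yields for every model class
$$\limsup\,(\inf\mathcal L)\le\mathcal L_\kappa . \tag{26}$$

**Step 2: a trained rollout follows a control.** Now take a trained sequence. By (26), $\mathcal A$ is bounded in probability. So Proposition 4.4 and Lemma 4.7 apply with probability arbitrarily close to one.

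Define $a=0$ on $[0,t_1)$ and $a=\int_0^1q_{n-1}\,d\tau$ on $[t_n,t_{n+1})$ for $n\ge1$. The delay makes $a$ adapted whenever the policy is causal. By (21),
$$\mathcal A\ge m^{-1}\Phi(a)-o_{\mathbb P}(1). \tag{27}$$

The value $\mathcal Df(t,x)$ is the space-time pairing of $f$ with a heat kernel, set to zero after time $t$. Shifting this kernel in time by at most $2H$ changes it in $L^2$ by at most
$$C\Big(\sum_{k\ne0}\min\{H,\lambda_k^{-1}\}\Big)^{1/2}\le CH^{1/4}.$$
Moving the averaging and the delay from $q$ onto the kernel gives $\|\mathcal Dq-\mathcal Da\|_{\mathcal X}\le CH^{1/4}\Phi(q)^{1/2}$. By (9), $\Phi(q)$ is bounded in probability. Also $h_n-q_n=\mathcal T(\bar\delta_n-q_n)=o(1)$. Hence (18), (7) and Lemma 4.1 imply
$$\|\widehat u-u^a\|_{\mathcal X}\to0\quad\text{in probability}. \tag{28}$$

Since $\Phi(a)$ is bounded in probability, (2) and heat smoothing give $\sup_t\|(I-P_{\sqrt K})u^a\|\to0$ in probability. By (18), $\sum_nH\|s_n\|^2=\Phi(\widehat u)+o_{\mathbb P}(1)$. The lower bound in (16) therefore yields
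$$\mathcal V\ge\gamma\Phi(\widehat u)-o_{\mathbb P}(1). \tag{29}$$

**Step 3: identifying the law.** Suppose the policies are causal. Let $a'$ be $a$, switched off when $m^{-1}\int_0^t\|a\|^2$ reaches a level $R_H$. Choose $R_H\to\infty$ so slowly that the modulus of the error in (27), truncated at $R_H$, has expectation $o(1)$. Then
$$\mathbb P(a'\ne a)\to0,\qquad \mathbb E\mathcal A\ge m^{-1}\mathbb E\Phi(a')-o(1).$$

By Girsanov's theorem, $Z+\mathcal Da'$ has the law of $Z$ under a measure $\mathbb P'$ with $\operatorname{Ent}(\mathbb P\,|\,\mathbb P')=\mathbb E\Phi(a')/(2\sigma^2)$. Relative entropy decreases under measurable maps, so
$$\operatorname{Ent}\big(\operatorname{Law}(u^{a'})\,\big|\,\mathbb Q_0\big)\le\frac{\mathbb E\Phi(a')}{2\sigma^2}.$$
These laws have bounded entropy and are therefore tight. By (28), so are the laws of $\widehat u$, with the same limit points.

Let $\mathbb Q$ be the limit along a subsequence. Lower semicontinuity of entropy, (29) and Fatou's lemma give, along that subsequence,
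$$\liminf\mathcal L\ge\frac{2\sigma^2}{m}\Big(\operatorname{Ent}(\mathbb Q\,|\,\mathbb Q_0)+\beta\int\Phi\,d\mathbb Q\Big)=\mathcal L_\kappa+\frac{2\sigma^2}{m}\operatorname{Ent}(\mathbb Q\,|\,\mathbb Q_\beta).$$
Comparison with (26) forces $\mathbb Q=\mathbb Q_\beta$ and $\mathcal L\to\mathcal L_\kappa$.

By Lemma 4.5, $\Phi(u)$ is not almost surely constant, so $\mathbb Q_\beta\ne\mathbb Q_0$. For BRiSE, $m=12$ and $b_2=1/420$ (Appendix A.2), giving $\beta=4\pi^2\kappa/105$. ∎

*Proof of Corollary 3.2.* Sufficiency is part 1 of Theorem 3.1. For necessity, suppose that $\widehat u\to u$ and that $HK^3\to\kappa>0$ along a subsequence. Collapse excludes $\kappa=\infty$. For finite $\kappa$, neither (26) nor (29) required the trained policy to be causal. Fatou's lemma and strict Jensen then give
$$\liminf\mathcal L\ge\gamma\,\mathbb E\Phi(u)>\mathcal L_\kappa,$$
contradicting (26). ∎

### 4.6 Consistency of the Modified Training Rules

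*Proof of Theorem 3.4.* Since $\mathbb E[F(\widehat u)\mid\mathcal G]=F(\bar u)$, a detached sweep replaces $p_n$ by $P_K\partial_xg_n^*$.

Work on $\Omega_H$ at a regular node. If the current correction is $P_K\partial_xg$ with $\sup_\tau\|g\|\le H^{1/10}$, then (6) gives (19), with a constant independent of the sweep. By (20), the next correction has the same form and bound. This holds initially with $g=0$, and hence after every sweep.

Lemma 4.3 with $h=0$ now gives $\|\mathcal D\delta\|_{\mathcal X}\le CH^{1/10}$ on $\Omega_H$. Convergence follows from (7).

The case of zero sweeps shows that the zero network has $\mathcal L^\sharp\to0$. Near-minimizers of $\mathcal L^\sharp$ therefore satisfy $\mathcal D\delta\to0$ in probability, and (7) applies again. ∎

## 5. Discussions and Conclusions

**What does residual training learn?** At the threshold it learns the optimally controlled process in (5). The resulting law has strictly smaller mean energy than the true one, since the derivative of $\int\Phi\,d\mathbb Q_\beta$ in $\beta$ is minus a variance. So even the statistics of the solution are wrong. With the features fixed, a richer decoder increases the bias: $\beta$ is proportional to $M(M+4)$, because higher-degree polynomials move the endpoint at lower residual cost.

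**Why is the exponent three?** The unseen bridge has variance of order $H$ in each mode. The derivative in the nonlinearity multiplies this by $k^2$, and summing over modes gives $HK^3\|u\|^2$. Any fixed number of additional moment features changes only the constant $b_d$.

**What remains open?** The results concern near-minimizers of the population loss over networks of unrestricted width. They do not describe finite runs of gradient descent at fixed width, and they do not contradict the fixed-resolution theorems or experiments of [1]. Dirichlet boundaries, the borderline spectrum $\alpha=1$, critical limits for colored noise, and trace-class noise with $HK\to\infty$ are not treated. A similar mechanism is plausible for other derivative nonlinearities, but is not proved here.

## Appendix A. Additional Mathematical Details

### A.1 Proof of Lemma 4.1

The first estimate in (6) gives local existence and uniqueness by contraction, and the solution is nonanticipative.

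For an a priori bound, let $g$ be smooth and $V_K$-valued. Put $e=f-g$ and $w=y-e$. Then
$$\tfrac12\tfrac d{dt}\|w\|^2+\nu\|w_x\|^2=\langle ew+\tfrac12e^2,w_x\rangle+\langle g_t-\nu g_{xx},w\rangle .$$
For $K=\infty$ this identity is valid because $w\in L^2_tH^1$ and $w_t\in L^2_tH^{-1}$. Grönwall's inequality gives
$$\sup_t\|y\|\le C(\|e\|_{\mathcal X})\,(1+\|g\|_{C^2}).$$
By (6),
$$\sup_t\|y\|_{L^4}\le\|f\|_{\mathcal X}+C\sup_t\|y\|^2,\qquad \|y\|_{\mathcal X}\le\|f\|_{\mathcal X}+C\sup_t\|y\|_{L^4}^2 .$$

Taking $g=0$ proves global existence and boundedness on bounded sets. For the polynomial bound, put $\Lambda=1+\|f_1\|_{C^{1/5}}$, extend $f_1$ constantly in time, and let $g$ be its mollification at scale $\Lambda^{-5}$. Then $\|e\|_{\mathcal X}\le R+C$ and $\|g\|_{C^2}\le C\Lambda^{11}$, which gives the exponent $44$.

The Lipschitz bound follows from (6) and the singular Grönwall inequality. The same argument gives $\mathcal S_K\to\mathcal S_\infty$, because $\|\mathcal D(I-P_K)F(y)\|_{\mathcal X}\le o(1)\|y\|_{\mathcal X}^2$ by dominated convergence. ∎

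### A.2 The Constants $m$ and $b_2$

As $p$ ranges over $\mathcal P_M$, the function $\mathcal I_0p$ ranges over $\tau^2$ times the polynomials of degree less than $M$. An orthogonal basis of this space is given by $\tau^2P_i^{(0,4)}(2\tau-1)$, $0\le i<M$, where $P_i^{(0,4)}$ are Jacobi polynomials. These functions equal $1$ at $\tau=1$ and have squared norms $1/(2i+5)$. Evaluation at $1$ therefore has squared norm
$$\sum_{i=0}^{M-1}(2i+5)=M(M+4).$$
This proves (21) and its sharpness.

For $d=2$, take $e_{0,0}=1$ and $e_{0,1}=\sqrt3(2\tau-1)$. Orthogonality gives
$$b_2=\mathbb E\|\mathcal I_0B\|_{L^2}^2-\|\mathcal I_0^2e_{0,0}\|_{L^2}^2-\|\mathcal I_0^2e_{0,1}\|_{L^2}^2=\frac1{12}-\frac1{20}-\frac{13}{420}=\frac1{420}.$$

### A.3 Proof of Lemma 4.5

The Cameron–Martin space of $Z$ contains every smooth path with finitely many nonzero frequencies that vanishes at time zero. So the support of $Z$ is $\{f\in\mathcal X:f(0)=0\}$. Each $y\in\mathcal X$ with $y(0)=u_0$ equals $\mathcal S_\infty(E_\cdot u_0+f)$ for such an $f$, namely $f=y-E_\cdot u_0-\mathcal DF(y)$. Continuity of $\mathcal S_\infty$ proves the support statement.

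We use the following result [14, Theorem 4 and Lemma 6]. Let $\varrho'$ be a probability density on finite-dimensional Wiener space of the form $\psi(w_{r_1},\dots,w_{r_j})$, where $\psi$ and $\nabla\psi$ are Lipschitz and $\inf\psi>0$. Then there is a drift $b$, adapted to the given Brownian motion, such that the shifted motion has density $\varrho'$ and
$$\tfrac12\mathbb E\int|b|^2dt=\mathbb E[\varrho'\log\varrho'] .$$
The explicit formula in the proof of that Lemma 6 shows that $b$ is bounded.

Approximate the bounded density $\varrho=e^{-\Psi(u)}/\mathbb Ee^{-\Psi(u)}$ in $L^2$ by such densities $\varrho'$, each depending on some $P_LW$. The control $a=\Sigma b$ is elementary. The remaining modes of $W$ are independent of it, so its cost is $\mathbb E[\varrho'\log\varrho'+\varrho'\Psi(u)]$. Since $\Psi(u)\in L^2$, this tends to
$$\mathbb E[\varrho\log\varrho+\varrho\Psi(u)]=-\log\mathbb Ee^{-\Psi(u)} .\qquad∎$$

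### A.4 Proof of Lemma 4.6

The network receives neither the interval index nor the history. We store both in a small perturbation of the state.

For a fixed noise path, the integrand in (4) is a polynomial in the coefficients of $(p_n)$. The random coefficients of this polynomial have all moments. Thus $\mathcal L$ is continuous in the policy for the $L^r(\Omega)$ norm, for some finite $r$.

By martingale convergence, we may assume that the feature space is partitioned into finitely many boxes and that $p_n$ depends only on the boxes visited in intervals $0,\dots,n$. The box boundaries have probability zero. Label the box histories of all lengths up to $N$ by $0,\dots,D-1$, giving the empty history the label $0$.

Fix a real Fourier mode $\phi\in V_K$ and $\varepsilon>0$. At step $n$, perturb the coefficient of $\tau\phi$ in $p_n$ so as to round $\langle v(t_{n+1})-v(0),\phi\rangle$ to the lattice $\varepsilon(D\mathbb Z+i)$, where $i$ labels the updated history. The perturbation is $O(\varepsilon)$ for fixed $H$ and $D$. Choose the rounding thresholds successively, avoiding the countably many atoms of the quantity being rounded.

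The perturbed policy is given by a single bounded measurable function $\psi$ of the network input. This function reads the label from the nearest point of $\varepsilon\mathbb Z$, appends the current box, and returns the prescribed coefficients with the rounding correction. Almost surely, $\psi$ is continuous at every input visited.

Choose $S>\sup|\psi|$ and mollify $\operatorname{artanh}(\psi/S)$ componentwise at scales tending to zero. By universal approximation [16], one-hidden-layer tanh networks $f_j$ approximate these mollifications within $1/j$ on balls of radius $j$. The networks $S\tanh f_j$ have two hidden layers and are uniformly bounded. They satisfy $S\tanh f_j(\chi_j)\to\psi(\chi)$ whenever $\chi_j\to\chi$ and $\psi$ is continuous at $\chi$.

By induction on $n$, their policies converge almost surely and boundedly to the perturbed policy. Letting $j\to\infty$ and then $\varepsilon\to0$ proves the lemma. ∎
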